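\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

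\begin{document}
\title{Large Deviations of a Sparse Network of Neurons with Connections on All Length Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a process-level (Level 3) Large Deviation Principle for a directed small-world network of neurons on a $d$-dimensional discrete torus. The time interval is finite, and probabilities are averaged over the connections. Besides its lattice couplings, each neuron draws long-range afferents independently from a distance-dependent kernel. The connections are not scaled by the size of the network, and the total input to a neuron is bounded and Lipschitz. The result covers the kernels $|k|^{-\alpha}$ for all $0\leq\alpha\leq d$. At Kleinberg's critical exponent $\alpha=d$, the rate function is an infimum over measure-valued martingales whose parameter is the logarithm of a length. The same formula holds for all radially non-increasing kernels that give uniformly vanishing mass to dyadic ranges of lengths. A simple relay network shows that the formula fails for all other radially non-increasing kernels. In that network, at $\alpha=d$, every martingale with terminal values $\pm1$ arises as the profile of block averages across scales, after conditioning on suitable local statistics.
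\end{abstract}

\section{Introduction}

This paper concerns the rare events of a large sparse network of neurons on a lattice, when a positive fraction of the connections are long. The standard example is Kleinberg's small-world network \cite{Kl}. Each node of a lattice with side of order $n$ makes a fixed number of contacts, and a contact has displacement $k$ with probability proportional to $|k|^{-\alpha}$. We obtain a process-level Large Deviation Principle (LDP) for dynamics with bounded Lipschitz interactions on the directed version of this network, for all $0\leq\alpha\leq d$. Our main interest is the critical exponent $\alpha=d$, at which all length scales between $1$ and $n$ carry the same share of the connections.

It helps to recall the mean-field case. If particles interact weakly through their empirical measure, then the rate function typically has the form
\begin{equation}\label{eq:mf}
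\mu\mapsto H\big(\mu\,|\,\Gamma(\mu)\big).
\end{equation}
Here $H$ is the relative entropy, and $\Gamma(y)$ is the law of a single particle placed in a population with law $y$. The same structure appears for dense Gaussian couplings \cite{BAG,CT}. When weak interactions decay like $|k|^{-\alpha}$ with $\alpha<d$, one must also optimize over a macroscopic spatial profile \cite{BBDR}.

MacLaurin \cite{M16}, building on \cite{FM}, studied lattice networks in which the connections are sparse and unscaled. He obtained a process-level LDP by transforming an LDP for the noise and the connections. His hypotheses force the mean number of connections longer than $l$ to be exponentially small in $l^d$, and it is remarked in \cite{BOPR} that the method appears to be confined to networks with local limit $\Z^d$. A separate line of work, begun by Bordenave and Caputo \cite{BC}, gives LDPs for Erd\H{o}s--R\'enyi graphs, configuration models and stochastic block models \cite{BOPR,RY,CRY}. In those graphs the vertices are exchangeable within finitely many classes. Small-world networks belong to neither family. Their local limits were identified by Alimohammadi, I\c{s}{\i}k and Saberi \cite{AIS}, who found (for $d=2$) that at the critical exponent the limit retains no information about where the long connections land. We know of no earlier LDP for dynamics on these networks.

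Our main result, Theorem \ref{thm:main}, shows how this information reappears in the large deviations. Suppose for simplicity that there are no lattice couplings, and let $\Gamma(y)$ be the law of a neuron whose inputs are independent paths with law $y$. At $\alpha=d$, the rate function for the empirical measure of the paths is
\begin{equation}\label{eq:intro}
\mu\mapsto\inf\ \E\Big[H\Big(M_1\,\Big|\,\Gamma\Big(\int_0^1M_\tau\,d\tau\Big)\Big)\Big].
\end{equation}
The infimum is over all martingales $(M_\tau)_{\tau\in[0,1]}$ with values in the probability measures on path space and with mean $\mu$. One should think of $M_\tau$ as the empirical measure in a cube of side $n^{1-\tau}$ around a randomly chosen neuron. The value of $\tau$ at which this neuron finds an afferent is asymptotically uniform, which explains the integral. A constant martingale gives back \eqref{eq:mf}.

Formula \eqref{eq:intro} does not involve the dimension. It holds for every radially non-increasing kernel that has no characteristic length, in the sense of Assumption \ref{ass:kernel}. Theorem \ref{thm:relay} uses one simple dynamics to prove two converse statements. First, the process-level formula fails for every other radially non-increasing kernel. Second, the martingales describe real spatial structure. Conditioning on local statistics can produce domains of diameter $n^{a+o(1)}$ for any $a\in(0,1)$, or domains nested over a continuum of exponents.

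Several ingredients come from earlier work. We follow \cite{M16} in writing the activity as a continuous image of a double-layer empirical measure. Ours is nested to infinite depth; a nested measure is also used in \cite{M20}, for diverging degrees. Counting labellings by neighbourhood types is familiar from \cite{BC,Bow}. Our description of the limit of the kernel is in the spirit of action convergence \cite{BS}, and it uses a comparison of moving averages with dyadic martingales of the kind found in \cite{JKRW}. Optimization over martingales with a cost that depends on their time integral also occurs in the pricing of Asian options \cite{CK}.

The LDP is averaged over the connections, and we do not prove a quenched LDP. The long-range connections act in one direction only. The total input must be bounded, which excludes additive interactions with unbounded in-degree. Our hypotheses therefore do not contain those of \cite{M16}, which also allow more general correlations.

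Section \ref{sec:model} contains the model, the main theorem and the assumptions. Section \ref{sec:ex} gives two examples and states Theorem \ref{thm:relay}. Section \ref{sec:proof} proves Theorem \ref{thm:main}, using lemmas from Sections \ref{sec:kernel} and \ref{sec:aux}. Section \ref{sec:relay} proves Theorem \ref{thm:relay}.

\medskip
\textit{Notation:}

Let $V_l=\{-l,\dots,l\}^d$. We regard $V_n$ as a torus with side $\bar n=2n+1$ and $N=\bar n^d$ sites, and we extend functions on $V_n$ periodically to $\Z^d$. The \emph{empirical law} of a function $f$ on $V_n$ is $N^{-1}\sum_j\delta_{f(j)}$. Norms $\norm{f}_{L^q}$ and conditional expectations on $V_n$ refer to the uniform distribution. We fix any norm $|\cdot|$ on $\R^d$.

The path space is $\T=C([0,T],\R^{d_0})$, and $\norm{x}_t$ is the supremum of the Euclidean norm of $x$ over $[0,t]$. Products carry the product topology. The space $\cP(E)$ of probability measures on $E$ carries the weak topology, and $\cP_S$ denotes the measures that are invariant under the shifts $(S^kx)^j=x^{j+k}$. The marginal of $\mu\in\cP_S(\T^{\Z^d})$ at the origin is $\mu^0$. Probability spaces are complete, LDPs have speed $N$, and $c,C$ are positive constants that may change from line to line.

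\section{The Model and Preliminary Definitions}\label{sec:model}

\subsection{The Model and the Main Result}

Each neuron $j\in V_n$ has a mark $\xi^j$ in a Polish space $\Xi$. The marks encode the noise, the initial conditions, the lattice connections and the synaptic parameters. Each neuron also has $K$ long-range afferents, at the sites $j+\kappa^{j,i}$, and the displacements $\kappa^{j,i}$ have law $p_n$ on $V_n$. The activity $U\in\T^{V_n}$ solves
\begin{equation}\label{eq:net}
U^j_t=W_t(S^j\xi)+\int_0^t\Big(\mathfrak b(U^j_s)+\Lambda_s\big(S^j\xi,S^jU,(U^{j+\kappa^{j,i}})_{i\leq K}\big)\Big)ds .
\end{equation}
We study the process-level empirical measure
\[
\hat\mu^n(U)=\frac1N\sum_{j\in V_n}\delta_{S^jU}\in\cP_S(\T^{\Z^d}).
\]

The rate function has two ingredients. The first is the lattice system in which the long-range afferents are replaced by external inputs $Z^j\in\T^K$:
\begin{equation}\label{eq:driven}
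X^j_t=W_t(S^j\xi)+\int_0^t\Big(\mathfrak b(X^j_s)+\Lambda_s\big(S^j\xi,S^jX,Z^j\big)\Big)ds,\qquad j\in\Z^d .
\end{equation}
Write $X=\Psi\big((\xi^j,Z^j)_{j}\big)$ for its solution (see Lemma \ref{lem:sol}). For a Polish space $E$, $y\in\cP(E)$ and $Q\in\cP_S\big((\Xi\times E^K)^{\Z^d}\big)$, define the specific relative entropy
\begin{equation}\label{eq:h}
h(Q|y)=\sup_{l\geq0}\frac1{|V_l|}H\Big(Q_{V_l}\,\Big|\,(\pi\otimes y^{\otimes K})^{\otimes V_l}\Big),
\end{equation}
where $\pi$ is the law of a mark and $Q_{V_l}$ is the marginal on $V_l$. By superadditivity, the supremum is also the limit as $l\to\infty$. The rate function of \eqref{eq:driven}, with independent inputs of law $y\in\cP(\T)$, is
\[
\cI(\mu|y)=\inf\big\{h(Q|y):Q\circ\Psi^{-1}=\mu\big\}.
\]

The second ingredient describes the kernel. Assumption \ref{ass:kernel} distinguishes kernels that are spread over many scales, case (S), from macroscopic kernels with a limiting density $p$, case (M). The power law
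\begin{equation}\label{eq:power}
p_n(k)\propto\max(1,|k|)^{-\alpha}
\end{equation}
is in case (S) if $\alpha=d$ and in case (M) if $0\leq\alpha<d$. An \emph{averaging operator} is an operator $\sP$ on the bounded random variables of some probability space, of the form
\begin{align}
\sP f&=\int_0^1\E[f\,|\,\cF_\tau]\,d\tau&&\text{in case (S)},\label{eq:PS}\\
\sP f&=\int_{\R^d/\Z^d}p(x-\theta)\,\E[f\,|\,\theta=x]\,dx&&\text{in case (M)}.\label{eq:PM}
\end{align}
Here $(\cF_\tau)$ is any filtration, and $\theta$ is any uniform random point of $\R^d/\Z^d$. The operator $\sP$ is positive and preserves constants and expectations. Hence, if $M$ is a random probability measure on a Polish space, there is an almost surely unique random probability measure $\sP M$ with $(\sP M)(B)=\sP(M(B))$ for each Borel set $B$. It is constructed in the same way as a regular conditional distribution. This operation commutes with taking images of measures.

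\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:ass}, $\hat\mu^n(U)$ satisfies an LDP on $\cP_S(\T^{\Z^d})$ with the good rate function
\begin{equation}\label{eq:I}
I(\mu)=\inf\Big\{\E\big[\cI(M\,|\,\sP M^0)\big]:\ \E M=\mu\Big\}.
\end{equation}
The infimum is over all averaging operators $\sP$ and all $\cP_S(\T^{\Z^d})$-valued random variables $M$ on the same probability space. That is, $I$ has compact level sets, and for closed $F$ and open $O$,
\begin{align*}
\varlimsup_{n\to\infty}N^{-1}\log\Pb\big(\hat\mu^n(U)\in F\big)&\leq-\inf_FI,\\
\varliminf_{n\to\infty}N^{-1}\log\Pb\big(\hat\mu^n(U)\in O\big)&\geq-\inf_OI.
\end{align*}
\end{theorem}

The corollary below shows that the kernel affects only the cost of arranging different ergodic states in space.

\begin{corollary}\label{cor}
Under the same assumptions, the following hold.
\begin{enumerate}
\item[(i)] $I$ has a unique zero $\mu_*$, which does not depend on the kernel, and $\hat\mu^n(U)\to\mu_*$ almost surely.
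\item[(ii)] If $\mu$ is ergodic, then $I(\mu)=\cI(\mu|\mu^0)$. In case (S), $I$ is convex.
\item[(iii)] Suppose that $W(\xi)$ and $\Lambda(\xi,x,z)$ depend on $\xi$ and $x$ only through $\xi^0$ and $x^0$. Let $\Gamma(y)$ be the law of $X^0$ in \eqref{eq:driven} when $(\xi^0,Z^0)$ has law $\pi\otimes y^{\otimes K}$. In case (S), $N^{-1}\sum_j\delta_{U^j}$ satisfies an LDP with the good rate function \eqref{eq:intro}.
\end{enumerate}
\end{corollary}

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}
The marks $\xi^j$ have law $\pi$, the displacements $\kappa^{j,i}$ have law $p_n$, and all of these variables are independent. The number $K\in\{1,2,\dots,\infty\}$ does not depend on $n$.
\end{assumption}

The next assumption does not require the noise to be Gaussian or nondegenerate.

\begin{assumption}\label{ass:dyn}
The maps $W:\Xi^{\Z^d}\to\T$ and $\mathfrak b:\R^{d_0}\to\R^{d_0}$ are continuous, and $\langle u-v,\mathfrak b(u)-\mathfrak b(v)\rangle\leq C\langle u-v,u-v\rangle$. The map $\Lambda:[0,T]\times\Xi^{\Z^d}\times\T^{\Z^d}\times\T^K\to\R^{d_0}$ is bounded and continuous, and
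\[
|\Lambda_t(\xi,x,z)-\Lambda_t(\xi,\tilde x,\tilde z)|\leq C\sup_k\norm{x^k-\tilde x^k}_t+C\sup_i\norm{z^i-\tilde z^i}_t .
\]
\end{assumption}

We call $p_n$ \emph{radially non-increasing} if $p_n(k)$ is a non-increasing function of $|k|$ on $V_n$.

\begin{assumption}\label{ass:kernel}
One of the following holds.
\begin{enumerate}
\item[(S)] Each $p_n$ is radially non-increasing, and
\[
p_n(0)+\sup_{l\geq1}p_n(V_{2l}\setminus V_l)\to0 .
\]
\item[(M)] The step function equal to $Np_n(k)$ on the cube of side $1/\bar n$ centred at $k/\bar n$ converges in $L^1(\R^d/\Z^d)$ to a density $p$.
\end{enumerate}
\end{assumption}

\section{Example Applications: A FitzHugh--Nagumo Network and a Relay Network}\label{sec:ex}

\subsection{FitzHugh--Nagumo Neurons with Learning}

The neurons in the example of \cite{M16} obey
\begin{align*}
dv^j_t&=\Big(v^j_t-\tfrac13(v^j_t)^3-w^j_t+\sum_{k\to j}G_t(v^j,v^k)f(v^j_t)f(v^k_t)\Big)dt+dW^j_t,\\
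dw^j_t&=(v^j_t+a_1-a_2w^j_t)\,dt .
\end{align*}
The firing rate $f$ is bounded and Lipschitz. The Hebbian weight $G_t$ is a bounded Lipschitz function of the two paths up to time $t$, and is continuous in $t$. Let the sum run over $K<\infty$ long-range afferents, together with a random set of lattice sites within a fixed distance of $j$, chosen independently for each $j$. Let the $W^j$ be independent copies of any continuous process. The cubic drift is one-sided Lipschitz, so Assumption \ref{ass:dyn} holds. Theorem \ref{thm:main} therefore applies to this model with the kernel \eqref{eq:power}, for every $0\leq\alpha\leq d$.

There are other ways to use the marks. A bounded number of afferents with any fixed displacement law on $\Z^d$, such as a power law with $\alpha>d$, can be put into $\xi^j$. Alternatively, one can take $K=\infty$ and put a Poisson in-degree into $\xi^j$, provided that the neuron responds to the average of its inputs. The numbers of long-range connections between different ordered pairs of sites are then independent.

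\subsection{The Relay Network}

Let $K=1$, let the marks be fair signs, and let
\begin{equation}\label{eq:relay}
\frac{d}{dt}U^j_t=-U^j_t+U^{j+\kappa^{j,1}}_t,\qquad U^j_0=\xi^j .
\end{equation}
Since $|U^j_t|\leq1$, we may clip the input to $[-1,1]$, and Assumption \ref{ass:dyn} then holds. Write $\bar\xi^j(\tau)$ for the average of the initial states over the cube $j+V_{\lfloor n^{1-\tau}\rfloor}$. Let $O_\epsilon(\mu)$ be the open $\epsilon$-ball about $\mu$ in a metric for the weak topology.

\begin{theorem}\label{thm:relay}
Consider the network \eqref{eq:relay}.
\begin{enumerate}
\item[(i)] Let $p_n$ be given by \eqref{eq:power} with $\alpha=d$. Let $m_\tau=\E[m|\cF_\tau]$, where $m$ is any $\{-1,1\}$-valued random variable and $(\cF_\tau)$ is any filtration. Then there is a $\mu$ with $I(\mu)=\log2$ and with the following property. For all continuity points $\tau_1,\dots,\tau_q\in(0,1)$ of $\tau\mapsto\E m_\tau^2$ and all continuous $\varphi$, the difference
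\[
\Delta_n=\frac1N\sum_{j}\varphi\big(\bar\xi^j(\tau_1),\dots,\bar\xi^j(\tau_q)\big)-\E\varphi(m_{\tau_1},\dots,m_{\tau_q})
\]
satisfies $\lim_{\epsilon\to0}\varlimsup_{n}\E\big[\,|\Delta_n|\ \big|\ \hat\mu^n(U)\in O_\epsilon(\mu)\big]=0$.
\item[(ii)] Let $(p_n)$ be any sequence of radially non-increasing kernels. Then $\hat\mu^n(U)$ satisfies the LDP with the rate function given by \eqref{eq:PS} and \eqref{eq:I} if and only if (S) holds.
\end{enumerate}
\end{theorem}

For instance, suppose that $m$ is a fair sign that is revealed at $\tau=1-a$. Then most block averages are close to $\pm1$ on the scales $n^{a'}$ with $0<a'<a$, and close to $0$ on the scales with $a<a'<1$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We first unfold the network. Let $\bW$ be the set of words $(k_0,i_1,k_1,\dots,i_s,k_s)$, with $s\geq0$, lattice letters $k_r\in\Z^d$ and connection letters $i_r\leq K$. We call $s$ the depth of the word. Starting from $j\in V_n$, such a word describes a walk: move by $k_0$, jump to afferent number $i_1$, move by $k_1$, and so on. Let $\cY^j(w)$ be the mark at the end of the walk. Then $\cY^j$ belongs to $\Omega=\Xi^{\bW}$.

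For $\omega\in\Omega$, put $\xi^k(\omega)=\omega(k)$, and define the \emph{branches} $\omega^{k,i}\in\Omega$ by $\omega^{k,i}(w)=\omega(k,i,w)$. This identifies $\Omega$ with $(\Xi\times\Omega^K)^{\Z^d}$. In particular $h(Q|Y)$ is defined for $Q\in\cP_S(\Omega)$ and $Y\in\cP(\Omega)$. Since $S^k\cY^j=\cY^{j+k}$, the double-layer empirical measure
\[
\hat\nu^n=\frac1N\sum_{j\in V_n}\delta_{\cY^j}
\]
is stationary. Its LDP involves only the network and the marks.

\begin{theorem}\label{thm:net}
The measures $\hat\nu^n$ satisfy an LDP on $\cP_S(\Omega)$ with the good rate function
\[
I_{\cY}(\nu)=\inf\big\{\E\,h(Q|\sP Q):\ \E Q=\nu\big\}.
\]
The infimum is over averaging operators $\sP$ and $\cP_S(\Omega)$-valued random variables $Q$, and it is attained.
\end{theorem}

We prove this after deducing the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Equation \eqref{eq:net} makes sense with $\bW$ in place of $V_n$. The lattice acts on the last letter of a word, and the afferents of $w$ are the words $(w,i,0)$. By Lemma \ref{lem:sol} below, each $\omega\in\Omega$ gives a unique solution $(X^w(\omega))_{w\in\bW}$, which is continuous in $\omega$. Let $\bX=(X^k)_{k\in\Z^d}$. Uniqueness implies that $\bX(\cY^j)=S^jU$. It also implies that $\bX=\Psi\circ\Upsilon$, where $\Upsilon$ replaces each branch $\omega^{k,i}$ by the path $X^0(\omega^{k,i})$. By Theorem \ref{thm:net} and the contraction principle, $\hat\mu^n(U)$ satisfies an LDP with the good rate function
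\begin{equation}\label{eq:contr}
\tilde I(\mu)=\min\big\{\E\,h(\hat Q|\sP\hat Q):\ (\E\hat Q)\circ\bX^{-1}=\mu\big\}.
\end{equation}
We must show that $\tilde I=I$. We use repeatedly that $h$ does not increase when one Markov kernel is applied independently to every input, and also to the reference law of the inputs.

Given $\hat Q$, put $M=\hat Q\circ\bX^{-1}$. The image of $\sP\hat Q$ under $X^0$ is $\sP M^0$. Hence
\[
\cI(M|\sP M^0)\leq h(\hat Q\circ\Upsilon^{-1}|\sP M^0)\leq h(\hat Q|\sP\hat Q),
\]
and so $I\leq\tilde I$.

Conversely, take $\sP$ and $M$ with finite cost in \eqref{eq:I}, and let $\epsilon>0$. The function $h$ is jointly lower semicontinuous. It follows that $\cI$ is universally measurable and has universally measurable $\epsilon$-minimizers \cite[Propositions 7.47 and 7.50]{BeS}. Thus there is a random $Q_1$ with $Q_1\circ\Psi^{-1}=M$ and $h(Q_1|\sP M^0)\leq\cI(M|\sP M^0)+\epsilon$. We now supply each input path with a history, one generation at a time.

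Let $\Omega_0=\T$ and $\Omega_{s+1}=(\Xi\times\Omega_s^K)^{\Z^d}$. Let $\mathfrak p_0:\Omega_1\to\Omega_0$ be the coordinate of $\Psi$ at the origin. For $s\geq1$, let $\mathfrak p_s:\Omega_{s+1}\to\Omega_s$ apply $\mathfrak p_{s-1}$ to each input. Put $Q_0=M^0$. Suppose that we have constructed a random $Q_s\in\cP_S(\Omega_s)$ that projects to $Q_{s-1}$ and has $h(Q_s|\sP Q_{s-1})<\infty$. Then $\sP Q_s$ projects to $\sP Q_{s-1}$. Define $Q_{s+1}$ by sampling from $Q_s$ and replacing each input $z$, independently, by a sample from $(\sP Q_s)(\,\cdot\,|\,\mathfrak p_{s-1}=z)$. This is well defined, because finite entropy makes the law of each input absolutely continuous with respect to $\sP Q_{s-1}$. The measure $Q_{s+1}$ is stationary and projects to $Q_s$, and
\[
h(Q_{s+1}|\sP Q_s)\leq h(Q_s|\sP Q_{s-1}).
\]

A point of the inverse limit of the spaces $\Omega_s$ assigns a mark to every word. It also assigns a path to every word, by applying $\Psi$ in the copy of the lattice that contains that word. Compatibility with the maps $\mathfrak p_s$ says that these paths solve \eqref{eq:net} on $\bW$. By uniqueness they are the paths $X^w$ determined by the marks. Let $\hat Q\in\cP_S(\Omega)$ be the law of the marks under the inverse limit of the measures $Q_s$. We have just shown that $\hat Q\circ\bX^{-1}=M$.

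On words of depth less than $s$, the marks have the same law under $\hat Q$ as under $Q_s$, and the same law under $\sP\hat Q$ as under $\sP Q_s$. Relative entropy is continuous along increasing $\sigma$-fields. Therefore \eqref{eq:h} gives
\[
h(\hat Q|\sP\hat Q)\leq\sup_sh(Q_{s+1}|\sP Q_s)\leq\cI(M|\sP M^0)+\epsilon .
\]
Hence $\tilde I\leq I$.
\end{proof}

\begin{lemma}\label{lem:sol}
Equation \eqref{eq:net}, on $V_n$ or on $\bW$, and equation \eqref{eq:driven} have unique solutions. They depend continuously on the marks and on the external inputs.
\end{lemma}

\begin{proof}
For $w,\lambda\in\T$, consider $u_t=w_t+\int_0^t(\mathfrak b(u_s)+\lambda_s)ds$. The one-sided Lipschitz condition bounds $u-w$ a priori, so Peano's theorem gives a solution on $[0,T]$. It also shows that two solutions with the same $w$ satisfy $\norm{u-\tilde u}_t\leq e^{CT}\int_0^t|\lambda_s-\tilde\lambda_s|ds$. So the solution is unique, and by the Arzel\`a--Ascoli theorem it is continuous in $(w,\lambda)$.

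Now iterate at all sites at once, taking $\lambda$ to be $\Lambda$ evaluated on the previous iterate. Since $\Lambda$ is bounded and Lipschitz, the $r$th difference of successive iterates is at most $C^{r+1}/r!$, uniformly over the sites and the data. Each iterate is continuous in the data, so the limit is a continuous solution. Any two solutions are a uniformly bounded distance apart, and Gronwall's inequality shows that they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
Suppose first that
\begin{equation}\label{eq:cantor}
\Xi\text{ is a closed subset of }\{0,1\}^{\mathbb N}\text{ and is the support of }\pi .
\end{equation}
Then $\cC=\cP(\Omega)$ is compact. Let $\cA\subset\cP(\cC^2)$ be the set of laws of the pairs $(Q,\sP Q)$, where $\sP$ is an averaging operator and $Q$ is $\cC$-valued. For $\Theta\in\cP(\cC^2)$, put
\[
\cH(\Theta)=\int h(Q|Y)\,\Theta(dQ,dY)
\]
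if $Q$ is $\Theta$-almost surely stationary, and $\cH(\Theta)=\infty$ otherwise. Then $I_\cY(\nu)$ is the infimum of $\cH$ over those $\Theta\in\cA$ with $\int Q\,d\Theta=\nu$. The set $\cA$ is compact by Lemma \ref{lem:geom}, and $\cH$ is lower semicontinuous by Lemma \ref{lem:upper}. So the infimum is attained and $I_\cY$ is a good rate function. The two bounds of the LDP follow from Lemmas \ref{lem:upper} and \ref{lem:lower}.

For a general $\Xi$, take a countable base $(O_r)$ and let $\iota(x)=(\mathbf 1_{O_r}(x))_r$. This is a Borel injection into $\{0,1\}^{\mathbb N}$. Its image is Borel, and its inverse is continuous. We apply the case \eqref{eq:cantor} to the marks $\iota(\xi^j)$.

If a Borel set $\Xi_0$ has full measure for the marks and $\E\,h(Q|\sP Q)<\infty$, then $Q$ is almost surely carried by $\Xi_0^{\bW}$. This follows by induction on the depth, because the one-site marginals of $Q$ are absolutely continuous with respect to $\pi\otimes(\sP Q)^{\otimes K}$. So the LDP restricts to the measures whose marks lie in $\iota(\Xi)$, with the same level sets \cite[Lemma 4.1.5]{DZ}. We contract by $\iota^{-1}$. This leaves the formula unchanged, since relative entropy is invariant under Borel isomorphisms.
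\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) If $h(Q|\sP Q)=0$ almost surely, then $Q=(\pi\otimes(\sP Q)^{\otimes K})^{\otimes\Z^d}$. Induction on the depth gives $Q=\pi^{\otimes\bW}$. By \eqref{eq:contr}, the unique zero is $\mu_*=\pi^{\otimes\bW}\circ\bX^{-1}$. The convergence follows from the upper bound and the Borel--Cantelli lemma.

(ii) If $\mu$ is ergodic, then $\E M=\mu$ forces $M=\mu$ almost surely. For convexity, take the disjoint union of two probability spaces, and let $\cF_0$ record the choice between them.

(iii) The minimum of $\cI(\mu|y)$ over all $\mu$ with a given marginal $\mu^0$ is $H(\mu^0|\Gamma(y))$. Indeed, the term $l=0$ of \eqref{eq:h} gives this as a lower bound. It is attained by the product measure $Q$ whose one-site density is $\frac{d\mu^0}{d\Gamma(y)}(X^0)$. Now apply the contraction principle, and put $M_\tau=\E[M^0|\cF_\tau]$ for $\tau<1$ and $M_1=M^0$.
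\end{proof}

\section{Limits of the Connection Kernel}\label{sec:kernel}

From now on \eqref{eq:cantor} holds. We compare the averaging operators with
\[
\sP_nf(j)=\sum_{k\in V_n}p_n(k)f(j+k).
\]

A radially non-increasing kernel is a mixture of uniform distributions on sets $D$, each of which is the intersection of $V_n$ with a ball. Thus $\sP_n=\int\sA_D\,w_n(dD)$, where $\sA_Df(j)$ is the average of $f$ over $j+D$. Let $\rho=\rho(D)$ be the least integer with $D\subset V_\rho$. Then $D$ is the set of lattice points of a convex set, and it contains $V_{\lfloor c\rho\rfloor}$. Since $D$ meets each coordinate line in an interval,
\begin{equation}\label{eq:round}
|D|\geq c(1+\rho)^d,\qquad|D\setminus(D+u)|\leq\frac{C|u|}{1+\rho}|D| .
\end{equation}
The cubes $D=V_\rho$ have the same properties. Because $w_n(\rho\leq l)\leq|V_l|p_n(0)$, the condition $p_n(0)\to0$ implies that
\begin{equation}\label{eq:reiter}
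\sum_{k\in V_n}|p_n(k+u)-p_n(k)|\to0\qquad\text{for every }u\in\Z^d .
\end{equation}
In case (M), \eqref{eq:reiter} follows from the continuity of translation in $L^1$.

For $g\geq0$, cut each coordinate cycle at the points $\lfloor i\bar n2^{-g}\rfloor$, and call the resulting rectangles the \emph{cells of level} $g$. These partitions are nested. Let $\sE_g$ average over the cells of level $g$, with $\sE_g=\sE_0$ for $g<0$. Put
\[
g(D)=\Big\lfloor\log_2\frac{\bar n}{1+\rho(D)}\Big\rfloor,\qquad v_g=w_n\{D:g(D)=g\},\qquad\sD_n=\sum_{g\geq0}v_g\sE_g .
\]
Let $\cF^n_\tau$ be generated by the cells of level $g$ when $\sum_{g'<g}v_{g'}\leq\tau<\sum_{g'\leq g}v_{g'}$. Then $\sD_n$ is the operator \eqref{eq:PS} of the filtration $(\cF^n_\tau)$.

\begin{lemma}\label{lem:dyadic}
Let $D$ be as above, let $g=g(D)$, and let $L\geq1$ be an integer. For $|f|\leq1$,
\begin{equation}\label{eq:onescale}
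\norm{\sA_Df-\sE_gf}_{L^1}\leq C2^{-L}+2\norm{(\sE_{g+L}-\sE_{g-L})f}_{L^2}.
\end{equation}
In case (S), $\max_gv_g\to0$ and $\sup_{|f|\leq1}\norm{\sP_nf-\sD_nf}_{L^1}\to0$.
\end{lemma}

\begin{proof}
Write
\begin{multline*}
\sA_D-\sE_g=\sA_D(1-\sE_{g+L})+(\sA_D-1)\sE_{g-L}\\+\sA_D(\sE_{g+L}-\sE_{g-L})-(\sE_g-\sE_{g-L}).
\end{multline*}
The cells of level $g+L$ have diameter at most some integer $l\leq2^{1-L}(1+\rho)$ in the maximum norm. Cells contained in $j+D$ do not contribute to $\sA_D(1-\sE_{g+L})f(j)$. By convexity, every remaining site of $j+D$ leaves $j+D$ under a shift by some $u\in\{-l,l\}^d$. So \eqref{eq:round} bounds the first term by $C2^{-L}$.

The second term vanishes if $g\leq L$. Otherwise the cells of level $g-L$ have sides at least $2^L(1+\rho)$. The term vanishes except within distance $\rho$ of their boundaries, that is, on a fraction $C2^{-L}$ of the sites. Each of the last two terms is at most $\norm{(\sE_{g+L}-\sE_{g-L})f}_{L^2}$. This proves \eqref{eq:onescale}.

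By \eqref{eq:round}, at least half of the points of $D$ have $1+|k|_\infty\geq c(1+\rho)$. Hence
\[
v_g\leq2p_n\big\{k:c\bar n2^{-g}\leq1+|k|_\infty\leq\bar n2^{-g}\big\}.
\]
This set is covered by $V_1$ and a bounded number of shells $V_{2l}\setminus V_l$, so (S) gives $\max_gv_g\to0$. Orthogonality of martingale increments gives $\sum_g\norm{(\sE_{g+L}-\sE_{g-L})f}_{L^2}^2\leq2L$. We integrate \eqref{eq:onescale} and use the Cauchy--Schwarz inequality to get
\[
\norm{\sP_nf-\sD_nf}_{L^1}\leq C2^{-L}+2\big(2L\max_gv_g\big)^{1/2}.
\]
Let $n\to\infty$, and then $L\to\infty$.
\end{proof}

\begin{lemma}\label{lem:geom}
Suppose that (S) or (M) holds.
\begin{enumerate}
\item[(a)] For any functions $f_n:V_n\to\cC$, every limit point of the empirical laws of $(f_n,\sP_nf_n)$ belongs to $\cA$.
\item[(b)] Let $\sP$ be an averaging operator, and let $Q$ take finitely many values in $\cC$. Then there are functions $f_n$, with values in the same finite set, such that the empirical law of $(f_n,\sP_nf_n)$ converges to the law of $(Q,\sP Q)$.
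\item[(c)] $\cA$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
Estimates for $\cC$-valued functions are understood after integration against a continuous function on $\Omega$ that is bounded by $1$. Countably many such functions determine the topology.

\emph{Case (S).} By Lemma \ref{lem:dyadic} we may replace $\sP_n$ by $\sD_n$. For every filtration, every integer $R\geq1$ and $|f|\leq1$, orthogonality of increments gives
\begin{equation}\label{eq:riemann}
\Big\|\int_0^1\E[f|\cF_\tau]\,d\tau-\frac1R\sum_{i=0}^{R-1}\E[f|\cF_{i/R}]\Big\|_{L^2}\leq R^{-1/2}.
\end{equation}
For (a), pass to a subsequence along which $f_n$, $\sD_nf_n$ and the functions $\E[f_n|\cF^n_\tau]$, for rational $\tau<1$, converge jointly in law. Call the limits $Q$, $Y$ and $M_\tau$. Let $\cF_\tau$ be generated by the $M_s$ with $s\leq\tau$. The martingale identities pass to the limit, so $M_\tau=\E[Q|\cF_\tau]$ for rational $\tau$. Applying \eqref{eq:riemann} before and after the limit gives $Y=\sP Q$.

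For (b), fix $R$. Choose finite $\sigma$-fields $\cG_0\subset\dots\subset\cG_{R-1}$, with $\cG_i\subset\cF_{i/R}$, such that $\E[Q|\cG_i]$ is within $1/R$ of $\E[Q|\cF_{i/R}]$. Let $\cG_R$ be generated by $\cG_{R-1}$ and $Q$, and let $\cG_{-1}$ be trivial. By \eqref{eq:riemann} and a diagonal argument, it is enough to obtain the law of $\big(Q,R^{-1}\sum_{i=0}^{R-1}\E[Q|\cG_i]\big)$ as a limit.

Choose $\delta_n\to0$ with $\delta_n/\max_gv_g\to\infty$. For $0\leq i\leq R$ put $\tau_i=i(1-2\delta_n)/R$, and let $g_i$ and $g_i'$ be the levels of $\cF^n_{\tau_i}$ and $\cF^n_{\tau_i+\delta_n}$. Then $g_i'-g_i\to\infty$ and $2^{g_i'}\leq\bar n$, and $g_i'\leq g_{i+1}$ for large $n$. So each cell of level $g_i$ is a union of cells of level $g'_i$ whose relative sizes tend to zero.

For $i=0,\dots,R$ in turn, we label the cells of level $g_i'$ by atoms of $\cG_i$. A cell of level $g_i$ has already inherited an atom of $\cG_{i-1}$. Inside it, we choose the labels so that their proportions equal the conditional probabilities given that atom, up to $o(1)$. Let $f_n$ be the value of $Q$ on the final label. Suppose that $\tau_i+\delta_n\leq\tau\leq\tau_{i+1}$. By backward induction, $\E[f_n|\cF^n_\tau]$ is uniformly within $o(1)$ of the value of $\E[Q|\cG_i]$ on the $i$th label. Integrating over $\tau$ proves (b).

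\emph{Case (M).} Suppose that the empirical law of $(j/\bar n,f_n(j))$ converges to the law of $(\theta,Q)$. If $\tilde p$ is continuous, then $N^{-1}\sum_k\tilde p(k/\bar n-x)f_n(k)$ converges to $\E[\tilde p(\theta-x)Q]$ uniformly in $x$. Replacing the kernel by $\tilde p$ changes $\sP_nf_n$ and $\sP Q$ uniformly by at most $\norm{p-\tilde p}_{L^1}+o(1)$. Hence the empirical law of $(f_n,\sP_nf_n)$ converges to the law of $(Q,\sP Q)$. Passing to a subsequence gives (a). For (b), cut $\R^d/\Z^d$ into cubes whose side tends to zero slowly. In each cube, use the values of $Q$ in proportion to their conditional probabilities given that $\theta$ lies in that cube.

\emph{Proof of (c).} Any $\cC$-valued $Q$ is a uniform limit of finitely valued ones. So by (a) and (b), $\cA$ is exactly the set of limits of empirical laws of $(f_n,\sP_nf_n)$. This set is closed, by a diagonal argument.
\end{proof}

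\section{Lemmas Auxiliary to the Proof of Theorem \ref{thm:net}}\label{sec:aux}

We begin with an exact formula for finite truncations of the unfolded network. Fix $r\geq1$. Let $\Xi_r$ be the set of $r$-digit prefixes of marks, let $\pi_r>0$ be their law, and let $K_r=\min(K,r)$. Let $\bW_r$ consist of the words of depth less than $r$ whose lattice letters lie in $V_r$ and whose connection letters are at most $K_r$. Define the finite sets
\[
\bA=\Xi_r^{\bW_r},\qquad\bB=\Xi_r\times\bA^{K_r}.
\]
Let $\mathfrak a:\Omega\to\bA$ be the truncation map. Define $\beta:\Omega\to\bB^{\Z^d}$ by letting $\beta^k(\omega)$ consist of the prefix of $\xi^k(\omega)$ and the values $\mathfrak a(\omega^{k,i})$, $i\leq K_r$. For $b^k=(x^k,(z^{k,i})_i)$, define $F(b)\in\bA$ by
\[
F(b)(k)=x^k,\qquad F(b)(k,i,w)=z^{k,i}(w).
\]
Then $F$ is surjective, it depends only on $(b^k)_{k\in V_r}$, and $\mathfrak a=F\circ\beta$. For $y\in\cP(\bA)$, let $\gamma_y=\pi_r\otimes y^{\otimes K_r}\in\cP(\bB)$.

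\begin{lemma}\label{lem:product}
For $b\in\bB^{V_n}$, put $y^j(b)=\sum_kp_n(k)\delta_{F(S^{j+k}b)}$. Then
\[
\Pb\big(\beta(\cY^0)=b\big)=\prod_{j\in V_n}\gamma_{y^j(b)}(b^j).
\]
\end{lemma}

\begin{proof}
Put $a^j=F(S^jb)$. We claim that $\beta(\cY^0)=b$ if and only if
\begin{equation}\label{eq:consistent}
\xi^j\text{ has prefix }x^j\quad\text{and}\quad a^{j+\kappa^{j,i}}=z^{j,i}\qquad\text{for all }j\in V_n,\ i\leq K_r .
\end{equation}
If $\beta(\cY^0)=b$, then $a^j=\mathfrak a(\cY^j)$, which gives \eqref{eq:consistent}. Conversely, \eqref{eq:consistent} implies that $a^j(k)$ is the prefix of $\xi^{j+k}$, and that $a^j(k,i,w)=a^{j+k+\kappa^{j+k,i}}(w)$. The truncations $\mathfrak a(\cY^j)$ obey the same recursion. So $a^j=\mathfrak a(\cY^j)$ by induction on the depth, and hence $\beta(\cY^0)=b$.

For fixed $b$, the conditions in \eqref{eq:consistent} concern distinct independent variables. Their probabilities are $\pi_r(x^j)$ and $y^j(b)(z^{j,i})$.
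\end{proof}

For $q\in\cP(\bB^{\Z^d})$, let $s_l(q)$ be the Shannon entropy of its marginal on $V_l$, divided by $|V_l|$. We use the following classical facts \cite{FO}, \cite[Chapter 15]{Geo}. On stationary measures, $s=\lim_ls_l=\inf_ls_l$ is affine. Under the uniform distribution on $\bB^{V_\ell}$, the periodic empirical measure $\hat\mu^\ell(b)$ satisfies an LDP as $\ell\to\infty$, with speed $|V_\ell|$ and rate function $\log|\bB|-s$.

Put $\cE(q,y)=-\int\log\gamma_y(b^0)\,q(db)$. The truncations generate the Borel $\sigma$-field, so \eqref{eq:h} shows that $h(Q|Y)$ is the increasing limit, as $r\to\infty$, of the nonnegative quantities
\begin{equation}\label{eq:hr}
h_r(Q|Y)=\cE(Q\circ\beta^{-1},Y\circ\mathfrak a^{-1})-s(Q\circ\beta^{-1}).
\end{equation}

We next coarse-grain the torus. Assume \eqref{eq:reiter}. Choose $\ell=\ell_n\to\infty$ so slowly that $\ell^2=o(n)$ and that the sum of the left side of \eqref{eq:reiter} over $u\in V_{2\ell+1}$ tends to zero. Partition $V_n$ into \emph{boxes} with sides $2\ell+1$ or $2\ell+2$. Each box contains a translate of $V_\ell$, its \emph{core}, which fills all but a vanishing fraction of it. Let $\sB$ average over boxes. By the choice of $\ell$, uniformly over $|f|\leq1$ and over $j,k$ in the same box,
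\begin{equation}\label{eq:box}
\sP_nf(j)-\sP_nf(k)\to0,\qquad\sP_n\sB f(j)-\sP_nf(j)\to0 .
\end{equation}
The second limit follows by moving the self-adjoint operator $\sB$ onto the kernel. Let $Q_n(j)\in\cC$ be the average of $\delta_{\cY^k}$ over the box that contains $j$. Let $\Theta_n$ be the empirical law of $(Q_n,\sP_nQ_n)$, so that $\int Q\,d\Theta_n=\hat\nu^n$.

\begin{lemma}\label{lem:upper}
The function $\cH$ is lower semicontinuous. If \eqref{eq:reiter} holds, then for every closed $\mathcal K\subset\cP(\cC^2)$,
\[
\varlimsup_nN^{-1}\log\Pb(\Theta_n\in\mathcal K)\leq-\inf_{\mathcal K}\cH .
\]
Under (S) or (M), the infimum may be restricted to $\mathcal K\cap\cA$.
\end{lemma}

\begin{proof}
For $r,l\geq1$ and $\delta>0$, consider the continuous function
\[
G(Q,Y)=-s_l(Q\circ\beta^{-1})-\int\log\max\big(\delta,\gamma_{Y\circ\mathfrak a^{-1}}(\beta^0)\big)\,dQ .
\]
If $Q$ is stationary, then $G\leq h$ by \eqref{eq:hr}. Let $\mathcal S$ be the closed set of those $\Theta$ under which $Q$ is almost surely stationary. Letting $l\to\infty$, $\delta\to0$ and $r\to\infty$ in turn, we get $\cH(\Theta)=\sup_G\int G\,d\Theta$ on $\mathcal S$. Hence $\cH$ is lower semicontinuous.

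We claim that
\begin{equation}\label{eq:expmom}
\E\exp\Big(N\int G\,d\Theta_n\Big)\leq e^{o(N)} .
\end{equation}
Suppose that $\beta(\cY^0)=b$. For each box $J$, let $b_J$ be the restriction of $b$ to the core of $J$. By \eqref{eq:box} and uniform continuity, uniformly in $b$,
\[
N\int G\,d\Theta_n=-|V_\ell|\sum_Js_l\big(\hat\mu^\ell(b_J)\big)-\sum_j\log\max\big(\delta,\gamma_{y^j(b)}(b^j)\big)+o(N).
\]
By Lemma \ref{lem:product}, the last sum is at least $\log\Pb(\beta(\cY^0)=b)$. There are $o(N)$ sites outside the cores, so the left side of \eqref{eq:expmom} is at most
\[
e^{o(N)}\prod_J\ \sum_{b\in\bB^{V_\ell}}\exp\big(-|V_\ell|\,s_l(\hat\mu^\ell(b))\big).
\]
Since $s\leq s_l$, Varadhan's lemma shows that each factor is at most $e^{o(|V_\ell|)}$. This proves \eqref{eq:expmom}.

Let $\Theta\in\mathcal S$ and $a<\cH(\Theta)$. By \eqref{eq:expmom} and Chebyshev's inequality, $\Theta$ has a neighbourhood that contains $\Theta_n$ with probability at most $e^{-aN+o(N)}$. Since $\ell\to\infty$, a point outside $\mathcal S$ has a neighbourhood that does not contain $\Theta_n$ for any realization, once $n$ is large. Under (S) or (M) the same is true of a point outside $\cA$, by Lemma \ref{lem:geom}(a). Covering the compact set $\mathcal K$ by finitely many such neighbourhoods completes the proof.
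\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that (S) or (M) holds. Let $\sP$ be an averaging operator, let $Q$ be $\cP_S(\Omega)$-valued, and let $O$ be a neighbourhood of $\E Q$. Then
\[
\varliminf_nN^{-1}\log\Pb(\hat\nu^n\in O)\geq-\E\,h(Q|\sP Q).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Choose $r$ so that $O$ contains every stationary measure under which the law of $\mathfrak a$ is close enough to its law under $\E Q$. For a measure $q$ on $\bB^{\Z^d}$, write $\bar q=q\circ F^{-1}$.

We first keep the input laws away from zero. Let $q=Q\circ\beta^{-1}$, let $q_{\rm u}$ be the uniform product measure, and put $q_\epsilon=(1-\epsilon)q+\epsilon q_{\rm u}$. Then $\sP\bar q_\epsilon\geq(1-\epsilon)\sP\bar q$. Since $F$ is surjective, $\sP\bar q_\epsilon$ also gives mass at least $c\epsilon$ to each point of $\bA$. As $\cE$ is linear in its first argument,
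\[
\cE(q_\epsilon,\sP\bar q_\epsilon)\leq\cE(q,\sP\bar q)+C\epsilon\log(1/\epsilon).
\]
Concavity of the functions $s_l$ gives $s(\E q_\epsilon)\geq(1-\epsilon)\E s(q)$. By \eqref{eq:hr},
\begin{equation}\label{eq:cost}
\E\,\cE(q_\epsilon,\sP\bar q_\epsilon)-s(\E q_\epsilon)\leq\E\,h(Q|\sP Q)+C\epsilon\log(1/\epsilon).
\end{equation}

Fix a small $\epsilon$. The function $\cE$ is uniformly continuous on the set where $y\geq c\epsilon/2$. Replace $Q$ by its conditional expectation given a fine enough finite partition. This preserves $\E Q$ and changes the left side of \eqref{eq:cost} by at most $\epsilon$. So we may assume, on the left of \eqref{eq:cost}, that $Q$ takes finitely many values. Take $f_n$ from Lemma \ref{lem:geom}(b), and put
\[
q_n(j)=(1-\epsilon)f_n(j)\circ\beta^{-1}+\epsilon q_{\rm u},\qquad y_n=\sP_n\bar q_n .
\]
The spatial averages of $\cE(q_n,y_n)$, $s(q_n)$ and $\bar q_n$ converge to $\E\,\cE(q_\epsilon,\sP\bar q_\epsilon)$, $s(\E q_\epsilon)$ and $\E\bar q_\epsilon$ respectively.

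Let $\delta$ be much smaller than $\epsilon$. Call $b\in\bB^{V_n}$ \emph{good} if, in every box, the frequencies of the values $b^j$ and $F(S^jb)$ are within $\delta$ of their probabilities under the value of $\sB q_n$ on that box. The values of $\sB q_n$ lie in the convex hull of a fixed finite set of stationary measures. This hull is compact, and $s$ is affine and continuous on it. So the classical lower bound applies in all of the cores uniformly. For large $n$, the number of good configurations is therefore at least
\[
\exp\Big(\sum_js(q_n(j))-\delta N\Big).
\]

If $b$ is good, then \eqref{eq:box} gives $y^j(b)=y_n(j)+O(\delta)+o(1)$ uniformly in $j$. It also shows that $y_n$ varies by $o(1)$ on each box. By Lemma \ref{lem:product} and the linearity of $\cE$ in its first argument,
\[
\log\Pb\big(\beta(\cY^0)=b\big)\geq-\sum_j\cE(q_n(j),y_n(j))-C_\epsilon\delta N-o(N).
\]
Finally, if $\beta(\cY^0)$ is good and $\epsilon,\delta$ are small, then $\hat\nu^n\in O$ for large $n$. We sum over the good $b$, use \eqref{eq:cost}, and let $n\to\infty$, $\delta\to0$ and $\epsilon\to0$ in turn.
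\end{proof}

\section{Proof of Theorem \ref{thm:relay}}\label{sec:relay}

Let $\sigma_r(\omega)$ be the mark of the word $(0,1,0,\dots,1,0)$ of depth $r$. For the relay network,
\[
X^0_t(\omega)=e^{-t}\sum_{r\geq0}\sigma_r(\omega)\frac{t^r}{r!}.
\]
So each $\sigma_r$ is a continuous function on the compact set of possible paths $X^0$. Let $\bar\sigma_r$ be the limit, as $l\to\infty$, of the average of $\sigma_r\circ S^k$ over $k\in V_l$. The sequence $\bar\sigma=(\bar\sigma_r)_{r\geq1}$ is a function of $\bX$.

For $\Theta\in\cP(\cC^2)$, put $\mu_\Theta=\big(\int Q\,d\Theta\big)\circ\bX^{-1}$. This is continuous in $\Theta$, and $\mu_{\Theta_n}=\hat\mu^n(U)$. Call $\mu$ \emph{synchronous} if, $\mu$-almost surely, all sites have the same initial state.

\begin{lemma}\label{lem:equality}
If $\mu_\Theta$ is synchronous, then $\cH(\Theta)\geq\log2$. Suppose that equality holds.
\begin{enumerate}
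\item[(a)] If $\Theta$ is the law of $(Q,\sP Q)$, then under $\mu_\Theta$ the sequence $\bar\sigma$ has the law of $(\sP^rm)_{r\geq1}$, where $m=\int\sigma_0\,dQ$.
\item[(b)] Assume \eqref{eq:reiter}. If $\Theta_n\to\Theta$ along some sequence of realizations with $n\to\infty$, then the empirical law of $(\sP_n^r\xi)_{r\geq1}$ converges to the law of $\bar\sigma$ under $\mu_\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the marks $\xi^k$ are all equal under a stationary $Q$. By the chain rule, $h(Q|Y)$ equals $\log2$ plus the specific relative entropy of the branches, given the common mark, with respect to $Y^{\otimes\Z^d}$. This proves the inequality. In the case of equality, the branches are independent with law $Y$, for $\Theta$-almost every $(Q,Y)$. Put $e_r(Q)=\int\sigma_r\,dQ$. The law of large numbers then gives
\[
\bar\sigma_r=e_r(Q)=e_{r-1}(Y)\qquad Q\text{-almost surely, for }r\geq1 .
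\]
This proves (a). For (b), let $f_r=e_r(Q_n)$. The empirical law of $(f_r)_{r\geq1}$ converges to the law of $\bar\sigma$, and $\norm{f_r-\sP_nf_{r-1}}_{L^1}\to0$. Since $f_0=\sB\xi$, \eqref{eq:box} and induction give $\norm{f_r-\sP_n^r\xi}_{L^1}\to0$.
\end{proof}

We also need to recover a filtration from its operator. The operator \eqref{eq:PS} is self-adjoint on $L^2$, has spectrum in $[0,1]$, and commutes with $\E[\,\cdot\,|\cF_\tau]$. It is at least $1-\tau$ on the range of this projection and at most $1-\tau$ on its kernel. Hence
\begin{equation}\label{eq:spec}
\mathbf 1_{(1-\tau,1]}(\sP)\leq\E[\,\cdot\,|\cF_\tau]\leq\mathbf 1_{[1-\tau,1]}(\sP).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:relay}(i)]
Let $\sP$ be the operator of the given filtration. There is a random $Q\in\cP_S(\Omega)$ under which all the marks $\xi^k$ equal $m$ and the branches are independent with law $\sP Q$. Indeed, this description defines consistent marginals by induction on the depth. Put $\mu=(\E Q)\circ\bX^{-1}$. Since $h(Q|\sP Q)=\log2$, Lemma \ref{lem:equality} and \eqref{eq:contr} give $I(\mu)=\log2$. They also show that under $\mu$ the sequence $\bar\sigma$ has the law of $(\sP^rm)_{r\geq1}$.

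Let $\mathcal M$ be the compact set of those $\Theta$ with $\mu_\Theta=\mu$ and $\cH(\Theta)=\log2$. Let $\mathcal N$ be an open neighbourhood of $\mathcal M$. By compactness and lower semicontinuity, if $\epsilon$ is small, then
\[
\inf\big\{\cH(\Theta):\Theta\notin\mathcal N,\ \mu_\Theta\in\overline{O_\epsilon(\mu)}\big\}>\log2 .
\]
The conditioning event has probability at least $2^{-N}e^{-o(N)}$. So by Lemma \ref{lem:upper}, the conditional probability that $\Theta_n\in\mathcal N$ tends to one. It is therefore enough to prove that $\Delta_n\to0$ along any sequence of realizations for which $\Theta_n$ converges to a point of $\mathcal M$.

Along such a sequence, Lemmas \ref{lem:equality}(b) and \ref{lem:dyadic} show that the empirical law of $(\sD_n^r\xi)_{r\geq1}$ converges to the law of $(\sP^rm)_{r\geq1}$. Consider finitely many continuous functions $\chi$ with $\chi(0)=0$. By polynomial approximation, the functions $\chi(\sD_n)\xi$ converge jointly in law to the variables $\chi(\sP)m$, and their $L^2$ norms converge too.

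Let $\tau$ be one of the $\tau_i$, let $a=1-\tau$, and let $\delta$ be small. Take continuous functions $\chi,\psi$ with values in $[0,1]$ as follows. The function $\chi$ vanishes below $a-\delta$ and equals $1$ above $a+\delta$. The function $\psi$ equals $1$ on $[a-\delta,a+\delta]$ and vanishes outside $[a-2\delta,a+2\delta]$. By \eqref{eq:spec}, for any filtration and any $f$,
\begin{equation}\label{eq:cut}
\norm{\E[f|\cF_{\tau'}]-\chi(\sP)f}_{L^2}\leq\norm{\psi(\sP)f}_{L^2}\qquad\text{if }|\tau'-\tau|<\delta .
\end{equation}
By \eqref{eq:spec} and the continuity of $\E m_\tau^2$ at $\tau$, the spectral measure of $m$ has no atom at $a$. So $\norm{\psi(\sP)m}_{L^2}\to0$ as $\delta\to0$.

It remains to locate the cube $D=V_{\lfloor n^a\rfloor}$ in the filtration $(\cF^n_\tau)$. For $\alpha=d$ and $0<x<1$ we have $p_n(V_{\lfloor n^x\rfloor})\to x$. For $0<x'<x$, \eqref{eq:round} gives
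\[
p_n(V_{\lfloor n^{x'}\rfloor})-o(1)\leq w_n(\rho\leq n^x)\leq p_n(V_{\lfloor n^x\rfloor}),
\]
and so $w_n(\rho\leq n^x)\to x$. Hence, for fixed $L$ and large $n$, the levels $g(D)\pm L$ lie between the levels of $\cF^n_{\tau-\delta/2}$ and $\cF^n_{\tau+\delta/2}$. We combine \eqref{eq:onescale} with \eqref{eq:cut} for $\sD_n$, and let $L\to\infty$. This gives
\[
\varlimsup_n\norm{\bar\xi(\tau)-\chi(\sD_n)\xi}_{L^1}\leq C\norm{\psi(\sP)m}_{L^2}.
\]
By \eqref{eq:cut}, the same bound holds for $m_\tau-\chi(\sP)m$. Letting $\delta\to0$ for each $\tau_i$ proves that $\Delta_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relay}(ii)]
Sufficiency is Theorem \ref{thm:main}. Suppose that the LDP holds with the rate function $I$ of case (S). Then $\hat\mu^n(U)\to\mu_*$ in probability. The mean of $N^{-1}\sum_j\xi^j\xi^{j+\kappa^{j,1}}$ is $p_n(0)$, whereas $\sigma_0\sigma_1$ has mean zero under $\mu_*$. Hence $p_n(0)\to0$, and \eqref{eq:reiter} holds.

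We will use the following observation twice. Take events of probability at least $2^{-N}e^{-o(N)}$ along a subsequence. Let $\Theta$ lie in the support of a limit point of the laws of $\Theta_n$ conditioned on these events. Then $\Theta$ is a limit of $\Theta_n$ along realizations in the events. Each neighbourhood of $\Theta$ has probability at least $2^{-N}e^{-o(N)}$ along a subsequence. So Lemma \ref{lem:upper} and the assumed LDP give
\begin{equation}\label{eq:obs}
\cH(\Theta)\leq\log2,\qquad I(\mu_\Theta)\leq\log2 .
\end{equation}

Suppose that (S) fails. Along a subsequence there are then $R_n\to\infty$ such that $p_n(V_{2R_n}\setminus V_{R_n})$ is bounded below. By \eqref{eq:round}, there are constants $c_0,C_0>0$ with
\begin{equation}\label{eq:atom}
w_n(R_n<\rho\leq C_0R_n)\geq c_0 .
\end{equation}
After passing to a further subsequence, we are in one of two cases.

\emph{Case 1: $R_n\geq cn$.} The part of $p_n$ that comes from $\rho>R_n$ is bounded by $C/N$. So its convolution operator has bounded Hilbert--Schmidt norm. The rest has operator norm at most $1-c_0$. Both parts are diagonal in the Fourier basis. Hence only a bounded number of the eigenvalues of the self-adjoint operator $\sP_n$ exceed $1-c_0/2$.

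Let $m$ be a fair sign that is revealed at an independent uniform time. By \eqref{eq:spec}, its spectral measure is Lebesgue measure on $[0,1]$. Let $\mu$ be the corresponding measure from the proof of (i). By the assumed lower bound, the observation applies to the events $\{\hat\mu^n(U)\in O_{\epsilon_n}(\mu)\}$ if $\epsilon_n\to0$ slowly enough. Lemma \ref{lem:equality}(b) then gives realizations for which
\[
\frac1N\sum_j\sP_n\xi(j)\,\sP_n^r\xi(j)\to\int_0^1\lambda^{r+1}d\lambda\qquad\text{for all }r\geq1 .
\]
So the spectral measure of $\sP_n\xi$ converges weakly to $\lambda^2d\lambda$ on $[0,1]$. This is impossible, because it has a bounded number of atoms above $1-c_0/2$.

\emph{Case 2: $R_n=o(n)$.} For $s>0$, put $\lambda_n(s)=\sum_kp_n(k)\cos(sk_1/R_n)$. For $s$ in a compact subset of $(0,\infty)$ and large $n$, the average of this cosine over a set $D$ is $1+O(s\rho/R_n)$. It is also $O(R_n/(s\rho))$, since $D$ meets coordinate lines in intervals. The implied constants do not depend on $s$. For each $C$, the sets with $\rho\leq CR_n$ contribute an equi-Lipschitz family of functions.

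We may therefore assume that $\lambda_n\to\lambda$ locally uniformly on $(0,\infty)$, and that the law of $\rho/R_n$ under $w_n$ converges to a measure $w$ on $[0,\infty]$. The same two bounds and \eqref{eq:atom} give
\[
\varlimsup_{s\to\infty}\lambda(s)\leq w(\{0\})<w([0,\infty))\leq\varliminf_{s\to0}\lambda(s).
\]
Choose $\lambda_*$ strictly between the two middle terms, and let $s$ be the largest solution of $\lambda(s)=\lambda_*$. Then $\sup_{l\geq2}\lambda(ls)<\lambda_*$. So there is a continuous non-decreasing $\chi:[-1,1]\to[0,1]$ with $\chi(0)=0$, $\chi(\lambda_*)=1$ and $\chi(\lambda(ls))=0$ for all $l\geq2$.

Choose $s_n\to s$ such that $s_n/R_n$ is a multiple of $2\pi/\bar n$. Consider the event, of probability $2^{-N}$, that the marks form the square wave
\[
\xi^j=\operatorname{sign}\cos(s_nj_1/R_n).
\]
The phases $s_nj_1/R_n$ become equidistributed on the circle. Moreover $\cos(ls_nj_1/R_n)$ is an eigenfunction of $\sP_n$ with eigenvalue $\lambda_n(ls_n)$. The Fourier series of the square wave therefore shows that
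\begin{equation}\label{eq:overshoot}
\Big\|\chi(\sP_n)\xi-\frac4\pi\cos(s_nj_1/R_n)\Big\|_{L^2}\to0 .
\end{equation}

Apply the observation to this event. The measure $\mu_\Theta$ is synchronous, because $R_n\to\infty$. By \eqref{eq:obs}, \eqref{eq:contr} and both parts of Lemma \ref{lem:equality}, the empirical law of $(\sP_n^r\xi)_{r\geq1}$ converges along a subsequence to the law of $(\sP^rm)_{r\geq1}$. Here $\sP$ has the form \eqref{eq:PS} and $|m|\leq1$. By polynomial approximation, $\chi(\sP_n)\xi$ converges in law to $\chi(\sP)m$. But \eqref{eq:spec} gives
\[
\chi(\sP)m=\int_0^1\E[m|\cF_{1-a}]\,d\chi(a)\in[-1,1].
\]
Since $4/\pi>1$, this contradicts \eqref{eq:overshoot}.
\end{proof}

\end{document}
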